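# Is one average enough for universal approximation by Transformers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yun et al. (2020) proved that Transformers of constant width approximate every continuous, compactly supported, permutation equivariant sequence-to-sequence function in $L^p$. We give a short, self-contained proof of this theorem, with the same architecture and with the error integrated over the whole space. The proof rests on two facts. Residual layers with one neuron can store a lookup table, and the digits of a single sum can identify both a token and its context. It needs no hardmax, no auxiliary activations and no estimate on the softmax. It also gives a stronger statement: one head and one hidden neuron suffice, in place of two and four, and attention is used only once, with uniform weights. The theorem for positional encodings follows as a corollary.

## 1 Introduction

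A Transformer (Vaswani et al., 2017) alternates self-attention layers, which mix the tokens of a sequence, with feed-forward layers, which treat each token separately. Yun et al. (2020) showed that these networks are universal approximators even with two heads of size one, four hidden neurons per block, and no enlargement of the embedding dimension.

Their proof quantizes the input, gives each token a number that identifies it together with its context, and maps these numbers to the desired outputs. Most of the work is in the middle stage, which they call a *contextual mapping*. It takes a long stack of hardmax attention layers, an analysis of the resulting recursion, and separate arguments for three categories of inputs. The network obtained must then be approximated by one with softmax and ReLU.

How much of this is necessary? We keep the three stages, but choose the quantized values so that a plain average does the work of the middle one. The other two stages then come from a single lemma.

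### 1.1 Summary of contributions

- We prove the universal approximation theorem from one lookup lemma (Lemma 3) and the uniqueness of base-$B$ expansions (Lemma 6). No earlier result about neural networks is assumed.
- The proof works with one head of size one and one hidden neuron, in every embedding dimension $d\ge1$ (Theorem 1). The network vanishes outside a cube, and its depth has the same order as in the original construction (Section 4.4).
- We deduce the corresponding result for positional encodings (Theorem 2).

### 1.2 Related works & notation

**Proofs of universality.** From Yun et al. (2020) we take the three-stage plan, the labelling of grid cells by positional notation, and the use of a special value for out-of-range entries. Kajitsuka & Sato (2024) reduce the contextual mapping to one softmax head, using a separation estimate for the Boltzmann operator on sequences without repeated tokens. Their feed-forward width grows with the accuracy; He et al. (2026) use their contextual mapping with blocks of bounded width. Cheng et al. (2025) obtain universality with one attention layer and narrow feed-forward layers from analyticity and the control theory of residual networks. Their result is for compact sets and $d\ge2$. Alberti et al. (2023) and de Feo (2026) obtain uniform approximation on compact sets, with an enlarged embedding dimension.

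**Sums and averages.** Encoding a set as a sum of powers of a base appears in Zaheer et al. (2017). Xu et al. (2019) do this for multisets, and mark a distinguished element by giving it a different weight. Lemma 6 is an integer version of their device. Lee et al. (2019) observe that attention can compute a mean, and Alberti et al. (2023) and Jiao et al. (2025) use this for approximation. The closest precedent for our middle stage is Kajitsuka & Sato (2025), who memorize finite data sets by averaging scalar token codes in a Transformer of width 14. Thus averaging is a known idea. Our contribution is a short, exact implementation within the original architecture that controls the output on all of $\mathbb R^{d\times n}$.

**Narrow networks.** Lin & Jegelka (2018) prove that residual networks with one neuron per block are universal, and we use their realizations of $\max$ and $\min$. Zhou et al. (2026) treat vector-valued targets on compact sets. Encoding a vector as a scalar and then memorizing is also the scheme of Park et al. (2021). Moving data while a ReLU keeps a half-space fixed is familiar from neural control (Ruiz-Balet & Zuazua, 2023). The left-to-right sweep in Lemma 3 resembles the one that Yun et al. perform with attention layers.

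**Notation.** Fix $d,n\ge1$. The columns $X_{:,1},\dots,X_{:,n}$ of $X\in\mathbb R^{d\times n}$ are its tokens, and $\|\cdot\|_p$ is the entrywise $\ell^p$ norm. We write $e_1,\dots,e_d$ for the standard basis of $\mathbb R^d$, $\mathbf 1_n$ for the all-ones vector, and $\sigma$ for the column-wise softmax. A map $f$ is *permutation equivariant* if $f(XP)=f(X)P$ for every permutation matrix $P$.

## 2 Transformer networks

We use the model of Yun et al. (2020). A block is the map $\mathrm{FF}\circ\mathrm{Attn}$ on $\mathbb R^{d\times n}$, where

$$
\begin{aligned}
\mathrm{Attn}(X)&=X+\sum_{i=1}^h W_O^iW_V^iX\,\sigma\big[(W_K^iX)^\top W_Q^iX\big],\\
\mathrm{FF}(X)&=X+W_2\,\mathrm{ReLU}(W_1X+b_1\mathbf 1_n^\top)+b_2\mathbf 1_n^\top .
\end{aligned}
$$

Here $W_V^i,W_K^i,W_Q^i,(W_O^i)^\top\in\mathbb R^{m\times d}$, $W_1,W_2^\top\in\mathbb R^{r\times d}$, $b_1\in\mathbb R^r$ and $b_2\in\mathbb R^d$. Let $\mathcal T^{h,m,r}$ be the set of finite compositions of blocks. Yun et al. also allow a query bias, which we do not need.

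Padding with zeros gives $\mathcal T^{1,1,1}\subseteq\mathcal T^{h,m,r}$ for all $h,m,r\ge1$. A layer with zero parameters is the identity, so layers of the two kinds may be composed in any order. We use two ingredients from $\mathcal T^{1,1,1}$.

**Chains.** A feed-forward layer with $r=1$ applies to every token a map

$$x\mapsto x+v\,\mathrm{ReLU}(w^\top x+b)+u,\qquad u,v,w\in\mathbb R^d,\ b\in\mathbb R .$$

We call a composition of such layers a *chain*, and let it act on matrices column by column. A translation takes one layer, as does each of the coordinate updates

$$\max(x_i,t)=x_i+\mathrm{ReLU}(t-x_i),\qquad \min(x_i,t)=x_i-\mathrm{ReLU}(x_i-t).$$

A chain on $\mathbb R$ can be run on any one coordinate of $\mathbb R^d$, leaving the others unchanged.

**The averaging layer.** Take one head with $W_K=W_Q=0$, $W_V=e_1^\top$ and $W_O=2ne_1$. Every softmax weight is then $1/n$, and the attention layer is

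$$\mathrm{Avg}(X)_{:,j}=X_{:,j}+2\Big(\sum_{k=1}^n X_{1,k}\Big)e_1. \tag{1}$$

## 3 Transformers with one head and one neuron are universal approximators

Let $\mathcal F_{\rm PE}$ be the set of continuous, compactly supported, permutation equivariant maps $\mathbb R^{d\times n}\to\mathbb R^{d\times n}$, and put

$$\mathsf d_p(f,g)=\Big(\int_{\mathbb R^{d\times n}}\|f(X)-g(X)\|_p^p\,dX\Big)^{1/p}.$$

**Theorem 1.** *For every $f\in\mathcal F_{\rm PE}$, $1\le p<\infty$ and $\epsilon>0$, there are chains $g_{\rm q},g_{\rm v}$ such that $g=g_{\rm v}\circ\mathrm{Avg}\circ g_{\rm q}\in\mathcal T^{1,1,1}$ satisfies $\mathsf d_p(f,g)\le\epsilon$.*

With a positional encoding $E$, the target need not be equivariant.

**Theorem 2.** *Let $D\subset\mathbb R^{d\times n}$ be compact and $f:D\to\mathbb R^{d\times n}$ continuous. For every $1\le p<\infty$ and $\epsilon>0$, there are $E\in\mathbb R^{d\times n}$ and $g\in\mathcal T^{1,1,1}$ with $\int_D\|f(X)-g(X+E)\|_p^p\,dX\le\epsilon^p$.*

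Since $\mathcal T^{1,1,1}\subseteq\mathcal T^{2,1,4}$, these statements contain Theorems 2 and 3 of Yun et al. (2020). Appendix A derives the second from the first.

### 3.1 A key step: one-neuron layers can store a lookup table

To assign values to finitely many intervals, we treat the intervals as a queue. We collapse the leftmost one to a point and move that point far to the right, where later layers do not affect it.

**Lemma 3.** *Let $I_1,\dots,I_k\subset\mathbb R$ be pairwise disjoint nonempty closed intervals, where points and half-lines are allowed. Let $y_1,\dots,y_k\in[\alpha,\beta]^d$. Then there is a chain $F:\mathbb R^d\to[\alpha,\beta]^d$ of $2k+2d+2$ layers such that $F(te_1)=y_\ell$ whenever $t\in I_\ell$.*

*Proof.* Number the intervals from left to right. Let $t_\ell=\max I_\ell$ for $\ell<k$, and pick any $t_k\in I_k$. After a first layer $x_1\mapsto\min(x_1,t_k)$, we may assume that $t_k=\max I_k$ as well. Choose $\eta>0$ smaller than every gap between the intervals, and put $\tau=t_k+\eta-\alpha$.

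For $\ell=1,\dots,k$ in turn, apply the two layers

$$x_1\mapsto\max(x_1,t_\ell),\qquad\quad x\mapsto x+\frac{y_\ell+(\tau-t_\ell)e_1}{\eta}\,\mathrm{ReLU}(t_\ell+\eta-x_1).$$

The first sends the set $I_\ell e_1$ to the point $t_\ell e_1$, and the second sends that point to $y_\ell+\tau e_1$. Both fix every point of the half-space $\{x_1\ge t_\ell+\eta\}$. This half-space contains the sets $I_{\ell+1}e_1,\dots,I_ke_1$ and all the points $y_1+\tau e_1,\dots,y_k+\tau e_1$. Hence $I_\ell e_1$ is moved in round $\ell$ only, and ends at $y_\ell+\tau e_1$.

Finally, translate by $-\tau e_1$, and clip each coordinate to $[\alpha,\beta]$ with one $\max$ and one $\min$. ∎

### 3.2 Proof of the universal approximation theorem (Theorem 1)

**Step 1. Choose a grid.** Choose $R,M>0$ so that $f$ vanishes outside $\Omega=(-R,R)^{d\times n}$ and takes values in $[-M,M]^{d\times n}$. Cut $[-R,R]$ into $L\ge2$ equal intervals, and shrink each about its midpoint by the factor $1-1/L$. This gives disjoint closed intervals $J_0,\dots,J_{L-1}\subset(-R,R)$. Let

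$$G=(J_0\cup\dots\cup J_{L-1})^{d\times n}.$$

For $X\in G$, let $\overline X$ be the matrix obtained by replacing each entry with the midpoint of its interval.

**Step 2. Match $f$ on the grid.** Section 4 proves the following exact statement.

**Proposition 4.** *There are chains $g_{\rm q},g_{\rm v}$ such that $g=g_{\rm v}\circ\mathrm{Avg}\circ g_{\rm q}$ takes values in $[-M,M]^{d\times n}$, vanishes outside $\Omega$, and satisfies $g(X)=f(\overline X)$ for all $X\in G$.*

**Step 3. Bound the error.** Let $\omega$ be the modulus of continuity of $f$ with respect to $\|\cdot\|_\infty$. Outside $\Omega$ we have $f=g=0$. On $G$ we have $\|f(X)-g(X)\|_\infty\le\omega(R/L)$. On $\Omega\setminus G$ this error is at most $2M$, and that set occupies a fraction $1-(1-1/L)^{dn}\le dn/L$ of $\Omega$. Therefore

$$\mathsf d_p(f,g)^p\le dn\,(2R)^{dn}\Big(\omega(R/L)^p+(2M)^p\,\frac{dn}{L}\Big).$$

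Since $f$ is uniformly continuous, the right side tends to $0$ as $L\to\infty$. ∎

## 4 Proof of Proposition 4: three tables and one average

Put $N=L^d$ and $B=2n+2$. Give the cell $J_{k_1}\times\dots\times J_{k_d}\subset\mathbb R^d$ the *label* $\sum_{i=1}^d k_iL^{i-1}$. The labels number the cells bijectively by $0,\dots,N-1$.

### 4.1 Quantization by two tables

**Lemma 5.** *There is a chain of the form $g_{\rm q}(x)=c(x)e_1$, where $c\ge0$ on $\mathbb R^d$, $c=B^a$ on the cell with label $a$, and $c=B^N$ outside $(-R,R)^d$.*

*Proof.* Lemma 3 in dimension one gives chains $q,s:\mathbb R\to[0,\infty)$ with

$$
\begin{aligned}
&q=k\ \text{ on } J_k\quad(0\le k<L), &&q=N\ \text{ on }(-\infty,-R]\cup[R,\infty),\\
&s(a)=B^a\quad(a=0,\dots,N-1), &&s=B^N\ \text{ on }[N,\infty).
\end{aligned}
$$

Run $q$ on every coordinate of $x$. All coordinates are now nonnegative, so the layers $y\mapsto y+(L^{i-1}e_1-e_i)\,\mathrm{ReLU}(y_i)$, for $i=2,\dots,d$, produce

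$$\Big(\sum_{i=1}^d L^{i-1}q(x_i)\Big)e_1 .$$

If $x$ lies in a cell, the sum is the label of that cell. If $x\notin(-R,R)^d$, the sum is at least $N$. Now run $s$ on the first coordinate. ∎

### 4.2 Contextual mapping by one average

By (1), column $j$ of $\mathrm{Avg}(g_{\rm q}(X))$ is $z_j(X)e_1$, where

$$z_j(X)=c(X_{:,j})+2\sum_{k=1}^n c(X_{:,k}). \tag{2}$$

For example, let $n=4$, so that $B=10$. Tokens with labels $0,2,2,3$ receive the numbers $2403,\ 2502,\ 2502,\ 3402$. In each number, halving the digits and rounding down counts the tokens in each cell. The odd digit marks the token's own cell.

**Lemma 6.** *For all $j,j'\in\{1,\dots,n\}$:*

1. *If $X\notin\Omega$, then $z_j(X)\ge B^N$.*
2. *If $X\in G$, then $z_j(X)\in\{0,1,\dots,B^N-1\}$.*
3. *If $X,Y\in G$ and $z_j(X)=z_{j'}(Y)$, then $f(\overline X)_{:,j}=f(\overline Y)_{:,j'}$.*

*Proof.* If $X\notin\Omega$, then $c(X_{:,k})=B^N$ for some $k$. All terms in (2) are nonnegative, which proves Property 1.

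Now let $X\in G$. Let $a_k$ be the label of the cell containing $X_{:,k}$, and let $\nu_a$ be the number of indices $k$ with $a_k=a$. Then

$$z_j(X)=\sum_{a=0}^{N-1}\big(2\nu_a+\mathbb 1\{a=a_j\}\big)B^a .$$

Each coefficient is at most $2n+1<B$, so this is the base-$B$ expansion of $z_j(X)$. This proves Property 2.

The digits determine $a_j$ and all the counts $\nu_a$. So if $z_j(X)=z_{j'}(Y)$, then $\overline X_{:,j}=\overline Y_{:,j'}$, and $\overline X,\overline Y$ have the same columns with the same multiplicities. Hence there is a permutation $\pi$ with $\pi(j')=j$ and $\overline Y_{:,k}=\overline X_{:,\pi(k)}$ for all $k$. Equivariance gives $f(\overline Y)_{:,j'}=f(\overline X)_{:,\pi(j')}=f(\overline X)_{:,j}$. ∎

### 4.3 Function value mapping by a third table

Let $S=\{z_j(X):X\in G,\ 1\le j\le n\}$. By Property 2, $S$ is finite and disjoint from $[B^N,\infty)$. By Property 3, the assignment $z_j(X)\mapsto f(\overline X)_{:,j}$ is well defined on $S$. Apply Lemma 3 to the points of $S$ and the half-line $[B^N,\infty)$. It gives a chain $g_{\rm v}:\mathbb R^d\to[-M,M]^d$ with

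$$g_{\rm v}(z_j(X)e_1)=f(\overline X)_{:,j}\quad(X\in G),\qquad\quad g_{\rm v}(te_1)=0\quad(t\ge B^N).$$

Thus $g=g_{\rm v}\circ\mathrm{Avg}\circ g_{\rm q}$ takes values in $[-M,M]^{d\times n}$ and equals $f(\overline X)$ on $G$. By Property 1, it vanishes outside $\Omega$. This proves Proposition 4 and completes the proof of Theorem 1. ∎

### 4.4 Size of the construction

An element of $S$ corresponds to one label together with a multiset of $n-1$ further labels, so $|S|=N\binom{N+n-2}{n-1}$. By the count in Lemma 3, the network has $2|S|+2N+2dL+O(d)$ layers, each with $O(d)$ parameters. For fixed $d,n$ and $L\to\infty$, the depth is $O(nL^{dn}/n!)$. Yun et al. (2020, Section 4.4) obtain the same order for a grid with $L$ intervals per coordinate.

## 5 Discussion

**Why averaging suffices.** Yun et al. point out that different contexts can have the same average, and they separate contexts with a stack of attention layers instead. Once the cells are coded as powers of $B$, such collisions cannot occur. The recoding needs no new argument, because the lookup lemma is already required for the output values. Repeated tokens need no separate treatment either: they only make a digit larger.

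**Why the error outside the cube is zero.** For $n\ge2$, the inputs with one token in a gap of the grid and another outside $(-R,R)^d$ form a set of infinite measure. A small uniform error on this set would not bound $\mathsf d_p$. In our construction $c\ge0$ holds even in the gaps, so nothing can cancel the code $B^N$ of the distant token, and the output is exactly zero.

**Limitations.** The codes are as large as $(2n+2)^{L^d}$, whereas the hardmax contextual mapping of Yun et al. uses numbers of size $L^{O(nd)}$. Neither their theorem nor ours restricts the weights, but the present construction is unsuited to bounded precision. It also shows that $L^p$ universality alone cannot distinguish input-dependent attention from averaging. Such a distinction has to rest on finer criteria, such as weight size, precision or trainability.

## A Proof of Theorem 2

Like Yun et al., we use $E$ to place different positions in disjoint regions. We then symmetrize the target and apply Theorem 1.

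Choose $R$ with $D\subset\Omega=(-R,R)^{d\times n}$. By Tietze's theorem, a continuous real function on a closed subset of Euclidean space extends continuously to the whole space. Extend each entry of $f$ in this way, and multiply by a continuous cutoff that equals $1$ on $D$ and has compact support in $\Omega$. We keep the name $f$ for the result.

Let $E_{:,j}=2Rj\,e_1$. For every $X\in\Omega$, the first row of $X+E$ is strictly increasing. Define

$$\tilde f(Y)=\sum_P f(YP-E)\,P^{-1},$$

where $P$ ranges over the $n\times n$ permutation matrices. This map is continuous and compactly supported. For a permutation matrix $Q$, reindexing the sum by $QP$ gives $\tilde f(YQ)=\tilde f(Y)Q$. Hence $\tilde f\in\mathcal F_{\rm PE}$.

If $X\in D$ and $P\ne I$, the first row of $(X+E)P$ is not increasing. So $(X+E)P-E\notin\Omega$, and the term of $\tilde f(X+E)$ indexed by $P$ vanishes. Thus $\tilde f(X+E)=f(X)$ on $D$. Theorem 1 applied to $\tilde f$ gives $g\in\mathcal T^{1,1,1}$ with

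$$\int_D\|f(X)-g(X+E)\|_p^p\,dX\le\mathsf d_p(\tilde f,g)^p\le\epsilon^p. \qquad ∎$$
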